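\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{principle}{Principle}

\newcommand{\R}{\mathbf{R}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\spots}{\mathcal{L}}
\newcommand{\ind}[1]{\mathbf{I}\{#1\}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Consistency and Monotonicity\\
for Two-Group Counterfactual Interleaving Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A producer-side experiment on a recommender system must merge a control ranking and a treatment ranking into one list, and two items may claim the same position. Wang and Ba (2023) gave a rule for breaking such ties. When items are assigned independently to the two groups with fixed probabilities, they proved that the resulting design is consistent (the two groups have the same position distributions) and monotonic (a better rank leads to a stochastically better position). Their proof of monotonicity is a case analysis in eleven lemmas. In this paper, we prove the same theorem with that analysis replaced by two counting inequalities. The idea is to compare rank $j$ in one group with rank $j+1$ in the other group. This comparison does not depend on how ties are broken, so it also shows that, in the same model, every order-preserving design that is consistent is monotonic.
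\end{abstract}

\noindent\textit{Keywords}: Producer-side experiment, Counterfactual ranking, Tie-breaking, Stochastic order

\section{Introduction}

An online recommender system ranks the items offered by \emph{producers}, such as sellers or creators, and shows the list to a \emph{consumer}. To learn how a new ranking model affects producers, a platform can divide the items at random into a control group and a treatment group, and let each item claim the position that its own group's model would give it. The consumer sees only one list, so competing claims must be settled, and some items are displaced.

\citet{wangba} identified two properties that keep these displacements from distorting the comparison. \emph{Consistency} asks that an item claiming position $j$ have the same distribution of final positions in either group. \emph{Monotonicity} asks that this distribution move down the list as $j$ grows. Their main theorem states that an explicit tie-breaking rule achieves both, for two groups with independently assigned items, any pair of rankings and any traffic split. Consistency takes a short calculation, and nearly all of their proof is spent on monotonicity.

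This paper gives a short proof of the full theorem. We show that, in this model, a control item claiming position $j$ is placed stochastically no lower in the list than a treatment item claiming position $j+1$, however the ties are broken. Under consistency the two groups have the same distributions, and this statement becomes monotonicity.

Section~\ref{sec:existing} reviews the existing designs and the original proof, and Section~\ref{sec:notation} sets up the model. Section~\ref{sec:principles} recalls the two principles and states the new comparison, which Section~\ref{sec:solution} applies to the design of Wang and Ba. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusions}. The two short appendices contain the complete proofs and rely on no outside result.

\section{Existing Designs and Their Analysis}\label{sec:existing}

\subsection{Counterfactual Interleaving with Random Tie-Breaking}

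\citet{hathuc} proposed to rank all items under both models and to read each item's position from the ranking of its own group. They kept the groups small, so that conflicts are rare. The UniCoRn design of \citet{nandy} allows groups of any size: it sorts the items by their claimed positions and breaks ties at random. They proved that this minimizes the squared displacement, and they bounded the conditional bias and variance of the final position. However, a fair coin need not give the two groups the same position distributions, and \citet[Section~6.2]{wangba} showed that it can make the worse ranker win.

\subsection{Consistent Tie-Breaking}

\citet[Appendix~C]{wangba} derived their rule by writing an item's position as one plus the number of items ahead of it, and isolating the one item with which it can tie. For monotonicity, their Appendix~D compares positions $j$ and $j+1$ within the control group. Up to four items can claim these two positions. The proof separates six cases according to which of them coincide, and works through tables of Bernoulli distributions computed from the tie-breaking rule. It comprises eleven lemmas and two corollaries. We know of no other proof. The later study of feedback loops by \citet{zhu} cites the result, but its own model leaves conflicts out.

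The model, the principles, the rule and the main theorem below are due to Wang and Ba. So is the consistency calculation, which we include with its four cases written as one formula. Comparing distributions through pointwise bounds is a standard technique; see \citet[Section~1.A]{shaked}. Our contribution is the comparison \emph{across} the groups in Lemma~\ref{lem:cross}, which replaces all of their Appendix~D.

\section{Notations and Concepts}\label{sec:notation}

\subsection{Counterfactual Rankers and Merged Rankers}

Let $\G$ be a set of $n$ producer items and $\spots=\{1,\dots,n\}$ the set of spots, with spot $1$ at the top. A \emph{ranker} is a bijection from $\G$ to $\spots$. We fix two arbitrary rankers, the control ranker $\R_0$ and the treatment ranker $\R_1$, and write $x_j$ and $y_j$ for the items with
\[
\R_0(x_j)=\R_1(y_j)=j .
\]
All probabilities refer to the randomization of the experiment.

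\begin{assumption}\label{as:indep}
The items are assigned to groups independently of one another. Each joins the control group $\G_0$ with probability $p_0\in(0,1)$ and the treatment group $\G_1$ with probability $p_1=1-p_0$.
\end{assumption}

This is the model used in the proofs of \citet{wangba}. Section~\ref{sec:fixed} shows that their theorem can fail without independence.

An item $d\in\G_k$ \emph{claims} the spot $\R_*(d)=\R_k(d)$; Wang and Ba call $\R_*$ the SUTVA ranker. Only $x_j$ and $y_j$ can claim spot $j$. Hence there is a tie at $j$ exactly when $x_j\in\G_0$ and $y_j\in\G_1$, which requires $x_j\ne y_j$. The list shown to the consumer is a random ranker $\R$, the \emph{merged ranker}. We call it \emph{order-preserving} if
\[
\R_*(d)<\R_*(d')\quad\Longrightarrow\quad \R(d)<\R(d')
\qquad\text{for all } d,d'\in\G .
\]
We say that $d$ is \emph{ahead of} $d'$ if $\R(d)<\R(d')$. Thus $\R(d')$ is one plus the number of items ahead of $d'$.

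\subsection{Convolution Kernels and Convoluted Attention Functions}

The \emph{convolution kernel} $\pi^0_j$ is the distribution of $\R(x_j)$ given $x_j\in\G_0$, and $\pi^1_j$ is the distribution of $\R(y_j)$ given $y_j\in\G_1$. An \emph{attention function} is any non-increasing $\h:\spots\to[0,\infty)$. Its averages under the kernels are the \emph{convoluted attention functions}
\[
\h^0(j)=\E\big[\h(\R(x_j))\mid x_j\in\G_0\big],
\qquad
\h^1(j)=\E\big[\h(\R(y_j))\mid y_j\in\G_1\big].
\]
For distributions $\pi,\pi'$ on $\spots$, write $\pi\preceq\pi'$ if $\E_\pi[\h]\ge\E_{\pi'}[\h]$ for every attention function $\h$. This is the usual stochastic order, since the attention functions are the non-negative combinations of the indicators of the sets $\{1,\dots,t\}$.

\section{Design Principles}\label{sec:principles}

\subsection{Principle of Consistency}

The first principle of \citet{wangba} makes a claim on spot $j$ earn the same expected attention in both groups.

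\begin{principle}[Consistency]
A merged ranker is consistent if $\pi^0_j=\pi^1_j$ for all $j\in\spots$.
\end{principle}

\subsection{Principle of Monotonicity}

Their second principle makes $\h^0$ and $\h^1$ non-increasing for every attention function $\h$, so that a better rank never earns less expected attention.

\begin{principle}[Monotonicity]
A merged ranker is monotonic if $\pi^k_j\preceq\pi^k_{j+1}$ for $k=0,1$ and $1\le j<n$.
\end{principle}

For an order-preserving ranker, this inequality may hold or fail depending on the tie-breaking (Section~\ref{sec:two}). The dependence disappears when the two kernels come from opposite groups.

\begin{lemma}\label{lem:cross}
Under Assumption~\ref{as:indep}, every order-preserving merged ranker satisfies
\[
\pi^0_j\preceq\pi^1_{j+1}\qquad\text{for } 1\le j<n .
\]
\end{lemma}

The proof is in Appendix~\ref{app:cross}. Its point is that, when the two items are distinct, $y_{j+1}$ can be ahead of a control item $x_j$ \emph{only if} $y_{j+1}$ is in control, whereas $x_j$ is ahead of a treatment item $y_{j+1}$ \emph{whenever} $x_j$ is in control. Each item is in control with the same probability $p_0$.

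\begin{corollary}\label{cor:mono}
Under Assumption~\ref{as:indep}, every consistent order-preserving merged ranker is monotonic.
\end{corollary}

\begin{proof}
Consistency and Lemma~\ref{lem:cross} give $\pi^k_j=\pi^0_j\preceq\pi^1_{j+1}=\pi^k_{j+1}$ for $k=0,1$.
\end{proof}

\section{Guarantees for the Counterfactual Interleaving Design}\label{sec:solution}

The design of \citet[Section~5]{wangba} can be described in three steps.

\medskip
\noindent Step 1: Compute the rankings $\R_0$ and $\R_1$ of all items.

\smallskip
\noindent Step 2: Sort the items by their claimed spots $\R_*$.

\smallskip
\noindent Step 3: If there is a tie at spot $j$, put $x_j$ ahead of $y_j$ with probability $\beta_j$, using a coin that is independent of the group assignments.
\medskip

\noindent The resulting merged ranker is order-preserving. For $x_j\ne y_j$, their choice of probability is
\begin{equation}\label{eq:beta}
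\beta_j=p_0\,\ind{\R_0(y_j)<j}+p_1\,\ind{\R_1(x_j)>j},
\end{equation}
where $\mathbf I$ denotes an indicator. They state it by listing the four values, which agree with \eqref{eq:beta}:
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$\beta_j$ & $\R_0(y_j)>j$ & $\R_0(y_j)<j$\\ \hline
$\R_1(x_j)>j$ & $p_1$ & $1$\\ \hline
$\R_1(x_j)<j$ & $0$ & $p_0$\\ \hline
\end{tabular}
\end{center}

\begin{theorem}[\citealp{wangba}]\label{thm:main}
Under Assumption~\ref{as:indep}, for any rankers $\R_0$ and $\R_1$, the merged ranker given by Steps 1--3 with the probabilities \eqref{eq:beta} is consistent and monotonic.
\end{theorem}

In view of Corollary~\ref{cor:mono}, only consistency remains to be checked. This is done in Appendix~\ref{app:main}.

\section{Examples}\label{sec:examples}

The following examples explain the role of the hypotheses. They are not used in the proofs.

\subsection{Comparisons Within and Across Groups}\label{sec:two}

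Let $\R_0$ order two items as $[a,b]$, let $\R_1$ order them as $[b,a]$, and take $\h(1)=1$ and $\h(2)=0$. With arbitrary probabilities $\beta_1,\beta_2$ in Step 3, the convoluted attention functions are:
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$j$ & $1$ & $2$\\ \hline
$\h^0(j)$ & $p_0+p_1\beta_1$ & $p_1\beta_2$\\ \hline
$\h^1(j)$ & $p_1+p_0(1-\beta_1)$ & $p_0(1-\beta_2)$\\ \hline
\end{tabular}
\end{center}
We always have $\h^0(1)\ge p_0\ge\h^1(2)$, in line with Lemma~\ref{lem:cross}. Within a group the order can be reversed. If $a$ wins every tie, so that $\beta_1=1$ and $\beta_2=0$, the treatment row is $(p_1,p_0)$, which increases when $p_0>p_1$. Hence consistency cannot be omitted from Corollary~\ref{cor:mono}. The rule \eqref{eq:beta} gives $\beta_1=p_1$ and $\beta_2=p_0$, and both rows become $(1-p_0p_1,\;p_0p_1)$.

\subsection{Groups of Fixed Size}\label{sec:fixed}

Let $\R_0$ be $[a,b,c]$ and $\R_1$ be $[c,b,a]$. In place of Assumption~\ref{as:indep}, put exactly one item, chosen uniformly, in treatment. If that item is $b$, then $\R(b)=2$. If it is $a$ or $c$, then $\R(b)$ is $1$ or $3$, respectively, for any order-preserving $\R$. So $\pi^0_2\neq\pi^1_2$ under every tie-breaking rule, and independence cannot be replaced by randomization with fixed group sizes in Theorem~\ref{thm:main}.

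\section{Conclusions}\label{sec:conclusions}

We have given a short proof of the theorem of Wang and Ba. For two groups with independent assignment, preserving the order of the claimed spots already yields a stochastic comparison across the groups. The tie-breaking probabilities enter only once, in a linear equation that makes the kernels of the two groups equal, and monotonicity follows. Like the original theorem, our results do not cover experiments with three or more groups, or lists in which several items share one assignment.

\appendix

\section{Proof of Lemma~\ref{lem:cross}}\label{app:cross}

Write $x=x_j$ and $y=y_{j+1}$, and let $S$ be the number of items $d\notin\{x,y\}$ with $\R_*(d)\le j$.

If $x\in\G_0$, then $x$ claims spot $j$, so every item ahead of $x$ claims a spot at most $j$. The item $y$ can do so only if $y\in\G_0$, because in $\G_1$ it claims $j+1$. Therefore
\begin{equation}\label{eq:upper}
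\R(x)\le 1+S+\ind{x\ne y,\ y\in\G_0}\qquad\text{on the event }\{x\in\G_0\}.
\end{equation}
If $y\in\G_1$, then $y$ claims spot $j+1$, so every item claiming a spot at most $j$ is ahead of $y$. The item $x$ makes such a claim whenever $x\in\G_0$. Therefore
\begin{equation}\label{eq:lower}
\R(y)\ge 1+S+\ind{x\ne y,\ x\in\G_0}\qquad\text{on the event }\{y\in\G_1\}.
\end{equation}
The count $S$ depends only on the assignments of items other than $x$ and $y$. By Assumption~\ref{as:indep}, the right-hand sides of \eqref{eq:upper} and \eqref{eq:lower}, each conditioned on its own event, thus have the same distribution on $\spots$. It is that of $1+S+B$, where $B$ is independent of $S$, with $B\sim\mathrm{Bernoulli}(p_0)$ if $x\ne y$ and $B=0$ if $x=y$. Hence every attention function $\h$ satisfies
\[
\h^0(j)\;\ge\;\E\big[\h(1+S+B)\big]\;\ge\;\h^1(j+1),
\]
which says that $\pi^0_j\preceq\pi^1_{j+1}$. \qed

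\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $j$, write $x=x_j$ and $y=y_j$, and let $O$ be the number of items $d\notin\{x,y\}$ with $\R_*(d)<j$. No item other than $x$ and $y$ can claim spot $j$, so
\begin{align*}
\R(x)&=1+O+\ind{\R(y)<\R(x)}\qquad\text{on the event }\{x\in\G_0\},\\
\R(y)&=1+O+\ind{\R(x)<\R(y)}\qquad\text{on the event }\{y\in\G_1\}.
\end{align*}
In each line, the event and the value of the indicator on it are determined by the assignments of $x$ and $y$ and the coin for spot $j$. The count $O$ is independent of these. So, given either event, $O$ keeps its unconditional distribution and is independent of the indicator. To prove $\pi^0_j=\pi^1_j$, it therefore suffices to show that the two indicators have the same conditional mean.

If $x=y$, both indicators vanish. If $x\ne y$, conditioning on the group of the other item gives
\begin{align*}
\Prob\big(\R(y)<\R(x)\mid x\in\G_0\big)&=p_0\,\ind{\R_0(y)<j}+p_1(1-\beta_j),\\
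\Prob\big(\R(x)<\R(y)\mid y\in\G_1\big)&=p_1\,\ind{\R_1(x)<j}+p_0\,\beta_j .
\end{align*}
Since $p_0+p_1=1$ and $\R_1(x)\ne j$, the first probability minus the second equals
\[
p_0\,\ind{\R_0(y)<j}+p_1\,\ind{\R_1(x)>j}-\beta_j ,
\]
which is zero by \eqref{eq:beta}. Thus $\R$ is consistent. As it is order-preserving, it is also monotonic by Corollary~\ref{cor:mono}. \qed

\end{document}
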